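\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{^{\sf T}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}

\title{Short proofs of the worst-case rates of the gradient method\\
with exact line search and the Polyak stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the worst-case rate of the gradient method with exact line search on smooth strongly convex functions follows from the classical contraction property of a gradient step by one telescoping sum. The proof needs no interpolation inequality, no multipliers and no sum-of-squares identity. For the Polyak stepsize, we reduce the analysis to evaluating a product at the three vertices of a triangle, which gives the exact one-step rate for every relaxation parameter in $(0,1]$. The rate stated for this stepsize by Huang and Qi turns out to be false for some small condition numbers. We prove it for precisely those parameters for which it is true and give its sharp replacement for the others.

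\medskip
\noindent\textbf{Keywords} Gradient methods $\cdot$ Exact line search $\cdot$ Polyak stepsize $\cdot$ Contraction $\cdot$ Worst-case complexity
\end{abstract}

\section{Introduction}\label{intro}

Consider the problem
\begin{equation*}
  \min_{x\in\mathbb{R}^n}~f(x),
\end{equation*}
where $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x_*$ and optimal value $f_*$. Writing $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, the gradient method sets
\begin{equation}\label{iter}
  x_{k+1}=x_k-\alpha_kg_k
\end{equation}
as long as $g_k\neq0$. Two classical rules choose $\alpha_k$ without knowing $\mu$ or $L$. One is the exact line search of Cauchy \cite{cauchy},
\begin{equation}\label{sd}
  \alpha_k^{SD}=\arg\min_{\alpha>0}~f(x_k-\alpha g_k),
\end{equation}
and the other is the stepsize of Polyak \cite{polyak69,polyak87},
\begin{equation}\label{polyak}
  \alpha_k^{P}=2\gamma\frac{f_k-f_*}{\|g_k\|^2},\quad\gamma\in(0,1],
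\end{equation}
whose standard form has $\gamma=\frac12$.

Sharp rates for these rules were found with the performance estimation technique of Drori and Teboulle \cite{drori}. For exact line search, de Klerk, Glineur and Taylor \cite{deklerk} proved that
\begin{equation}\label{sdrate}
  f_{k+1}-f_*\leq\left(\frac{L-\mu}{L+\mu}\right)^2(f_k-f_*).
\end{equation}
Taylor, Hendrickx and Glineur \cite{taylor18} then showed that the fixed stepsize $2/(L+\mu)$ already satisfies \eqref{sdrate}; see \cite{uschmajew} for consequences of this fact. For \eqref{polyak} with $\gamma=1$, Barr\'e, Taylor and d'Aspremont \cite{barre} obtained the same factor for $\|x_k-x_*\|^2$, and lower bounds on quadratics for general $\gamma$ appear in \cite{he}. Huang and Qi \cite{huang} removed the computer from these arguments by deducing the multipliers from the quadratic case. Their main results are \eqref{sdrate} and, for \eqref{polyak} with any $\gamma\in(0,1]$, the assertion that
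\begin{equation}\label{hqrate}
  \|x_{k+1}-x_*\|^2\leq\left(1-\frac{4\gamma(2-\gamma)\mu L}{(L+\mu)^2}\right)\|x_k-x_*\|^2.
\end{equation}

The proofs of these upper bounds share one pattern. Several instances of the interpolation inequality of \cite{taylor17} are added with well-chosen weights, and an algebraic identity shows that the remainder has the right sign. The simplest earlier route to \eqref{sdrate} that we know is the recent one of Berg Thomsen, Upadhyaya, Goujaud, Dieuleveut and Taylor \cite[Theorem 1]{berg}, who bring the identity for a fixed stepsize down to three interpolation inequalities and one square.

The aim of this paper is to dispense with such identities. Our proof of \eqref{sdrate} uses only the definition of the function class and the textbook Lipschitz constant $\rho$ of a gradient step. The step multiplies both distances and gradient norms by at most $\rho$. Since $f(x)-f_*$ is accumulated as gradient norm times distance along a path of steepest descent, it is multiplied by at most $\rho^2$. For the Polyak stepsize, we observe that the progress of a step is a product of two linear functions on a triangle, so that the worst case is at a vertex. One vertex gives \eqref{hqrate}, but another can be worse, and \eqref{hqrate} is false in the generality stated in \cite{huang}. We determine exactly when it holds, which includes the cases $\gamma=1$ and $L\geq4\mu$.

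Section \ref{sec2} treats a step of fixed length. Section \ref{sec3} deduces the rate of exact line search and analyzes the Polyak stepsize. Section \ref{sec4} contains closing comments.

\section{Convergence analysis for fixed stepsizes}\label{sec2}

For a continuously differentiable $f:\mathbb{R}^n\to\mathbb{R}$, let
\begin{equation*}
  D(x,y)=f(x)-f(y)-\nabla f(y)\tr(x-y).
\end{equation*}

\begin{definition}
The class $\F$ of $L$-smooth and $\mu$-strongly convex functions consists of the continuously differentiable $f$ such that
\begin{equation}\label{class}
  \frac{\mu}{2}\|x-y\|^2\leq D(x,y)\leq\frac{L}{2}\|x-y\|^2,\quad\forall~x,y\in\mathbb{R}^n.
\end{equation}
\end{definition}

We assume $0<\mu<L$ throughout. If $\mu=L$, then $f(x)=f_*+\frac L2\|x-x_*\|^2$, so $\alpha_k^{SD}=1/L$, $\alpha_k^P=\gamma/L$, and \eqref{sdrate} and \eqref{hqrate} are equalities.

The following fact is classical, see e.g.\ \cite{polyak87}. We recall its proof for completeness.

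\begin{lemma}\label{lemcontr}
Let $f\in\F$ and $h>0$. The map $x\mapsto x-h\nabla f(x)$ is Lipschitz continuous with constant $\rho=\max\{|1-h\mu|,|1-hL|\}$.
\end{lemma}

\begin{proof}
If $f$ is $C^2$, the Jacobian $I-h\nabla^2f$ is symmetric with eigenvalues in $[1-hL,1-h\mu]$, so its norm is at most $\rho$. For general $f$, apply this to the mollifications of $f$. They satisfy \eqref{class}, being averages of translates of $f$, and their gradients converge pointwise to $\nabla f$.
\end{proof}

The next theorem passes from distances to function values. The estimate is due to \cite[Theorem 3.3]{taylor18}; our contribution is the proof.

\begin{theorem}\label{thfixed}
Let $f\in\F$, $h>0$ and $Tx=x-h\nabla f(x)$, and let $\rho$ be as in Lemma \ref{lemcontr}. Then
\begin{equation*}
  f(Tx)-f_*\leq\rho^2\,(f(x)-f_*),\quad\forall~x\in\mathbb{R}^n.
\end{equation*}
\end{theorem}

\begin{proof}
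Since $h\nabla f(y)=y-Ty$ for every $y$, Lemma \ref{lemcontr} applied to the points $y$ and $Ty$ gives
\begin{equation}\label{grad}
  \|\nabla f(Ty)\|\leq\rho\|\nabla f(y)\|.
\end{equation}
Fix $t\in(0,1/L)$ and descend from $y_0=x$ by the short steps $y_{j+1}=y_j-t\nabla f(y_j)$. By Lemma \ref{lemcontr}, $\|y_j-x_*\|\leq(1-t\mu)^j\|x-x_*\|$, so $y_j\to x_*$ and $Ty_j\to x_*$. Moreover,
\begin{align*}
  f(Ty_j)-f(Ty_{j+1})
  &\leq\|\nabla f(Ty_j)\|\,\|Ty_j-Ty_{j+1}\|
    &&\text{by convexity,}\\
  &\leq\rho^2\,t\,\|\nabla f(y_j)\|^2
    &&\text{by \eqref{grad} and Lemma \ref{lemcontr},}\\
  &\leq\frac{\rho^2}{1-Lt/2}\,\bigl(f(y_j)-f(y_{j+1})\bigr)
    &&\text{by \eqref{class} for $D(y_{j+1},y_j)$.}
\end{align*}
Summing over $j\geq0$ yields $f(Tx)-f_*\leq\frac{\rho^2}{1-Lt/2}(f(x)-f_*)$. Now let $t\to0$.
\end{proof}

\begin{remark}
Inequality \eqref{grad} is known \cite{taylor18,zhang}. So is the principle that an inequality between slopes can be integrated along descent paths to an inequality between values; see \cite{bolte} and the comparison principle of Daniilidis and Salas \cite{daniilidis}. The observation made here, which we have not seen elsewhere, is that this principle applies to the pair $f\circ T$ and $\rho^2f$. Gradient curves are used in a different way by Cortild and Ketels \cite{cortild}, who obtain the factor $\rho^2$ under a Polyak--{\L}ojasiewicz inequality for $hL\in(0,1]\cup[2-\mu/L,2)$. That range excludes the stepsize $2/(L+\mu)$ needed below.
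\end{remark}

\section{Worst-case complexity for adaptive stepsizes}\label{sec3}

We now turn to the rules \eqref{sd} and \eqref{polyak}. The examples showing sharpness have one or two variables. They extend to higher dimensions by adding $\frac\mu2$ times the squares of the other coordinates and starting those coordinates at zero. Both subsections use the quadratic
\begin{equation}\label{quad}
  f(u,v)=\tfrac12(\mu u^2+Lv^2).
\end{equation}

\subsection{Gradient method with exact line search}

As in \cite{taylor18}, it suffices to compare the line search with one fixed stepsize. This gives \cite[Theorem 1.2]{deklerk} and \cite[Theorem 2]{huang}.

\begin{theorem}\label{thsd}
For every $f\in\F$, the method \eqref{iter} with the stepsize \eqref{sd} satisfies \eqref{sdrate}. For $n\geq2$, equality can hold at every iteration.
\end{theorem}

\begin{proof}
Take $h=\frac{2}{L+\mu}$, so that $\rho=\frac{L-\mu}{L+\mu}$. By \eqref{sd} and Theorem \ref{thfixed},
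\begin{equation*}
  f_{k+1}-f_*\leq f(x_k-hg_k)-f_*\leq\rho^2(f_k-f_*).
\end{equation*}
For equality we use the usual example \cite[Example 1.3]{deklerk}. On \eqref{quad}, the gradient at $(L,\pm\mu)$ is parallel to $(1,\pm1)$, and the exact stepsize there is $h$. Hence $x_0=(L,\mu)$ gives $x_k=\rho^k(L,(-1)^k\mu)$ and $f_k=\rho^{2k}f_0$.
\end{proof}

\subsection{Gradient method with the Polyak stepsize}

Here we need a consequence of the interpolation inequality \cite[Theorem 4]{taylor17}, which we derive directly from \eqref{class}.

\begin{lemma}\label{lemtwo}
For $f\in\F$ and $x,y\in\mathbb{R}^n$,
\begin{equation*}
  L\,D(x,y)+\mu\,D(y,x)\geq\sqrt{\mu L}\,\|\nabla f(x)-\nabla f(y)\|\,\|x-y\|.
\end{equation*}
\end{lemma}

\begin{proof}
Put $d=x-y$, $g=\nabla f(x)-\nabla f(y)$ and $w=(g-\mu d)/(L-\mu)$. By \eqref{class},
\begin{align*}
  D(x,y)&=g\tr w+D(x-w,y)-D(x-w,x)\\
  &\geq g\tr w+\frac\mu2\|d-w\|^2-\frac L2\|w\|^2
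  =\frac\mu2\|d\|^2+\frac{\|g-\mu d\|^2}{2(L-\mu)}.
\end{align*}
Thus $(L-\mu)D(x,y)+\mu g\tr d\geq\frac12(\|g\|^2+\mu L\|d\|^2)\geq\sqrt{\mu L}\,\|g\|\|d\|$. It remains to substitute $g\tr d=D(x,y)+D(y,x)$.
\end{proof}

The rate is expressed through the constants
\begin{equation*}
  c=\frac{\sqrt{\mu L}}{L+\mu},\qquad
  p=\frac{\sqrt\mu}{\sqrt L+\sqrt\mu},\qquad
  R_1=1-4\gamma(2-\gamma)c^2,\qquad
  R_2=(1-2\gamma p)^2.
\end{equation*}
Note that $c,p\in(0,\frac12)$, that $Lp+\mu(1-p)=\sqrt{\mu L}$, and that $R_1$ is the factor in \eqref{hqrate}.

\begin{theorem}\label{thpolyak}
For every $f\in\F$ and $\gamma\in(0,1]$, the method \eqref{iter} with the stepsize \eqref{polyak} satisfies
\begin{equation}\label{prate}
  \|x_{k+1}-x_*\|^2\leq\max\{R_1,R_2\}\,\|x_k-x_*\|^2.
\end{equation}
The factor is sharp: the ratio $R_1$ is attained for every $n\geq2$, and $R_2$ for every $n\geq1$.
\end{theorem}

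\begin{proof}
Let $d=x_k-x_*$ and
\begin{equation*}
  a=\frac{D(x_k,x_*)}{\|g_k\|\|d\|},\qquad b=\frac{D(x_*,x_k)}{\|g_k\|\|d\|}.
\end{equation*}
Then $\alpha_k=2\gamma a\|d\|/\|g_k\|$ and $g_k\tr d=(a+b)\|g_k\|\|d\|$, so that
\begin{equation*}
  \|d-\alpha_kg_k\|^2=\bigl(1-4\gamma\varphi(a,b)\bigr)\|d\|^2,
  \quad\text{where}\quad
  \varphi(a,b)=a\bigl((1-\gamma)a+b\bigr).
\end{equation*}
Lemma \ref{lemtwo}, in both orders, and the Cauchy--Schwarz inequality give
\begin{equation*}
  La+\mu b\geq\sqrt{\mu L},\qquad \mu a+Lb\geq\sqrt{\mu L},\qquad a+b\leq1.
\end{equation*}
These constraints describe the triangle with vertices $(c,c)$, $(p,1-p)$ and $(1-p,p)$, since each of these points satisfies two of them with equality and the third strictly. On this triangle $\varphi$ is a product of two positive linear functions. Hence $\log\varphi$ is concave, and $\varphi$ is smallest at a vertex. At the first two vertices, $1-4\gamma\varphi$ equals $R_1$ and $R_2$. The third can be ignored, because $\varphi(1-p,p)-\varphi(p,1-p)=(1-\gamma)(1-2p)\geq0$. This proves \eqref{prate}.

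For sharpness, take first \eqref{quad} and $x_k=(\sqrt L,\sqrt\mu)$. Then $D(x_k,x_*)=D(x_*,x_k)=\mu L$ and $\|g_k\|\|d\|=\sqrt{\mu L}\,(L+\mu)$, so $(a,b)=(c,c)$. Take next
\begin{equation}\label{piecewise}
  f(x)=\frac\mu2x^2+\frac{L-\mu}{2}\max\{x-1+p,\,0\}^2,\quad x\in\mathbb{R}.
\end{equation}
Its derivative is continuous and piecewise linear with slopes $\mu$ and $L$, so $f\in\F$, with $x_*=0$ and $f_*=0$. At $x_k=1$ we have $g_k=\sqrt{\mu L}$ and $f_k=p\sqrt{\mu L}$, so $(a,b)=(p,1-p)$.
\end{proof}

Comparing the two factors settles when \eqref{hqrate} is valid.

\begin{corollary}\label{correlax}
Let $\kappa=L/\mu>1$ and $\gamma\in(0,1]$. The bound \eqref{hqrate} holds for all $f\in\F$ and all $x_k\neq x_*$ if and only if
\begin{equation}\label{cond}
  (1-\gamma)(2\kappa+\sqrt\kappa+1)\leq\kappa^2-\sqrt\kappa.
\end{equation}
In particular, it holds for every $\kappa$ when $\gamma=1$, and for every $\gamma$ when $\kappa\geq4$.
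\end{corollary}

\begin{proof}
By Theorem \ref{thpolyak}, the bound holds exactly when $R_1\geq R_2$. With $s=\sqrt\kappa$ we have $c=s/(s^2+1)$ and $p=1/(s+1)$, whence
\begin{equation*}
  \frac{R_1-R_2}{4\gamma}=p(1-p)-c^2-(1-\gamma)(c^2-p^2)
  =\frac{(s-1)\bigl[s^4-s-(1-\gamma)(2s^2+s+1)\bigr]}{(s+1)^2(s^2+1)^2}.
\end{equation*}
This is nonnegative if and only if \eqref{cond} holds. Condition \eqref{cond} is clear for $\gamma=1$, and for $s\geq2$ it follows from $s^4\geq4s^2\geq2s^2+2s+1$.
\end{proof}

\begin{remark}
Theorem 3 of \cite{huang}, in the version of July 2024, states \eqref{hqrate} without the condition \eqref{cond}. A rescaling of \eqref{piecewise} gives a counterexample in integers. Let $\mu=9$, $L=16$, $\gamma=\frac12$ and
\begin{equation*}
  f(x)=\tfrac92x^2+\tfrac72\max\{x-4,\,0\}^2,\qquad x_0=7.
\end{equation*}
Then $f_0=252$, $g_0=84$ and $x_1=4$. The squared distance to $x_*=0$ is multiplied by $\frac{16}{49}>0.32$, whereas \eqref{hqrate} allows only $\frac{193}{625}<0.31$. The gap is in Case 2 of the proof in \cite{huang}, where an inequality is divided by the coefficient of $\|x_{k+1}-x_*\|^2$ but its term $\sigma(f_k-f_*)$ is left undivided.
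\end{remark}

\begin{remark}
For $\gamma=1$ the factor in \eqref{prate} is $\bigl(\frac{L-\mu}{L+\mu}\bigr)^2$, the worst-case rate in \cite[Proposition 1]{barre}. The idea of using only the two interpolation inequalities between $x_k$ and $x_*$ comes from \cite{barre}. There, and in \cite{huang}, they are combined with multipliers depending on $\alpha_k$, and the result is then maximized over $\alpha_k$. Dividing by $\|g_k\|\|x_k-x_*\|$ makes the constraints linear in two variables and removes both of these steps.
\end{remark}

\section{Concluding remarks}\label{sec4}

The sharp rate of exact line search is a direct consequence of the contraction of a gradient step, once that contraction is applied along a whole descent path from $x_k$ to $x_*$. For the Polyak stepsize, the worst case of one step is attained either by the quadratic \eqref{quad} or by the piecewise quadratic \eqref{piecewise}, and \eqref{cond} decides which. An analysis calibrated on quadratics therefore cannot give the right constant for all parameters. Iterating \eqref{prate} bounds any number of Polyak steps, but for $\gamma<1$ we make no claim that the iterated bound is sharp.

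\end{document}
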